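# A SHORT CONVERGENCE PROOF FOR THE INVERSE-FREE KRYLOV SUBSPACE METHOD WITH DEFLATION BY RESTRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the local convergence theorem of Liang and Ye for the inverse-free Krylov subspace method with deflation by restriction. The hypotheses are theirs: the problem $Ax=\lambda Bx$ is symmetric definite, the deflated eigenvectors are exact, and the current Ritz value is below the second smallest remaining eigenvalue. All conclusions of the theorem come from one triangle inequality applied to two vectors, without perturbation theory or a prior global convergence theorem. Under the same hypotheses, the proof also gives an explicit bound on the remainder and a contraction factor less than one at every step.

*2010 Mathematics Subject Classification.* Primary: 65F15.

*Key words and phrases.* Symmetric definite pencil, Krylov subspace, deflation, rate of convergence.

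## 1. Introduction

Let $A$ and $B$ be real symmetric $n\times n$ matrices with $B$ positive definite. We consider the computation of a few of the smallest eigenvalues of
$$Ax=\lambda Bx \tag{1}$$
when factorizing $B$ or $A-\lambda B$ is too costly.

The inverse-free method of Golub and Ye [3] improves an approximate eigenpair $(\rho_k,x_k)$ by minimizing the Rayleigh quotient over a Krylov subspace of $A-\rho_kB$. Inner iterations with this shifted matrix go back to Scott [11]. They were analyzed by Knyazev [4, 5] and by Morgan and Scott [8], and the quadratic convergence obtained with exact inner iterations is known from that line of work. Accelerated variants of the inverse-free method were recently studied by Baker and Pollock [1].

To compute further eigenvalues, Liang and Ye [6, 7] restrict the iteration to the $B$-orthogonal complement of the known eigenvectors. Their main result [7, Theorem 3.4], recalled below as Theorem 2.1, extends the local error bound of [3] to this setting. Its proof, the only one we know, follows [3] and has three separate parts:

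- Convergence comes from a global theorem, proved by contradiction using subsequences and limits of $2\times2$ pencils.
- The order of the remainder comes from an inertia count and analytic perturbation theory.
- The one-step bound comes from expanding a Rayleigh quotient and estimating its terms.

In this paper we replace the three parts by a single estimate, inequality (11). Applied to the wanted eigenvector, it bounds the remainder. Applied to a trial vector from the Krylov subspace, it bounds the decrease $\rho_k-\rho_{k+1}$ from below. Once $\rho_k$ is below the second smallest remaining eigenvalue, the two bounds show that every step removes a fixed fraction of the error, so convergence follows too.

The trial vector and the splitting along an eigenvector of the shifted matrix are taken from [3, 7]. The commutation relation in Lemma 3.1 is from [7] and is proved again here. Triangle inequalities also underlie Ovtchinnikov's proof [9] of Samokish's estimate [10] for preconditioned steepest descent, and the version with deflation by Cai, Bai, Pask and Sukumar [2, Theorem 3.2]. The latter treats steps of degree one, uses the matrix shifted by the exact eigenvalue, and needs an additional smallness condition to keep a denominator away from zero. We estimate the decrease rather than the new error, so our denominator needs only an upper bound and no such condition arises.

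Section 2 describes the method and states the theorem. Section 3 contains the proof, Section 4 an example on sharpness, and Section 5 some closing comments. We write $\|\cdot\|$ for the 2-norm, $\|x\|_B=(x^TBx)^{1/2}$, and $\rho(x)=x^TAx/x^TBx$. The set of real polynomials of degree at most $m$ is $\mathcal P_m$, and $\mathcal K_m(G,x)=\{p(G)x:p\in\mathcal P_m\}$.

## 2. Inverse-free Krylov Subspace Method with Deflation

Let $(\lambda_i,v_i)$, $1\le i\le n$, be eigenpairs of (1) with $B$-orthonormal eigenvectors. Suppose that $v_1,\dots,v_\ell$ are known, where $0\le\ell\le n-2$, and number the other pairs so that $\lambda_{\ell+1}\le\dots\le\lambda_n$. The eigenvalues $\lambda_1,\dots,\lambda_\ell$ may lie anywhere in the spectrum. Put
$$V=[v_1,\dots,v_\ell],\qquad \mathcal V=\operatorname{span}\{v_1,\dots,v_\ell\},\qquad P=I-VV^TB .$$
Then $P$ is the $B$-orthogonal projection with kernel $\mathcal V$ and range $\operatorname{span}\{v_{\ell+1},\dots,v_n\}$. In particular,
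$$\|Pu\|_B^2\le\|u\|_B^2\le\|B\|\,\|u\|^2\qquad\text{for all }u\in\mathbb R^n. \tag{2}$$

**Algorithm 2.1** (Deflation by restriction [7, Algorithm 3.2])

1. **Input:** $V$, $m\ge1$, and a unit vector $x_0$ with $Px_0=x_0$. Set $\rho_0=\rho(x_0)$.
2. **For** $k=0,1,2,\dots$, let $x_{k+1}$ be a unit vector minimizing $\rho$ over $\mathcal K_m(P(A-\rho_kB),x_k)$, and set $\rho_{k+1}=\rho(x_{k+1})$.

By induction, each search space lies in the range of $P$. It also contains $x_k$. Hence
$$Px_k=x_k,\qquad \lambda_{\ell+1}\le\rho_{k+1}\le\rho_k. \tag{3}$$

The symmetric matrix
$$H=P^T(A-\rho_kB)P$$
vanishes on $\mathcal V$. Therefore $\mathcal V^\perp$ has an orthonormal basis $w_{\ell+1},\dots,w_n$ with $Hw_i=s_iw_i$ and $s_{\ell+1}\le\dots\le s_n$. Define
$$d_k=\rho_k-\lambda_{\ell+1},\qquad \epsilon_m=\min_{p\in\mathcal P_m,\ p(s_{\ell+1})=1}\ \max_{i\ge\ell+2}|p(s_i)| .$$
The dependence of $H$, $s_i$, $w_i$ and $\epsilon_m$ on $k$ is left implicit. The theorem to be proved is the following.

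**Theorem 2.1** ([7, Theorem 3.4]). *Suppose that $\lambda_{\ell+1}\le\rho_{k_0}<\lambda_{\ell+2}$ at some step $k_0$ of Algorithm 2.1. Then $\rho_k\to\lambda_{\ell+1}$, and for all $k\ge k_0$,*
$$d_{k+1}\le d_k\,\epsilon_m^2+2d_k^{3/2}\epsilon_m\left(\frac{\|B\|}{s_{\ell+2}}\right)^{1/2}+\delta_k, \tag{4}$$
*where*
$$0\le\delta_k:=d_k+\frac{s_{\ell+1}}{\|Pw_{\ell+1}\|_B^2}=\mathcal O(d_k^2). \tag{5}$$

The case $\ell=0$ gives the bound of Golub and Ye [3, Theorem 3.4].

## 3. Analysis of Convergence

The first lemma expresses the minimizing property of $\rho_{k+1}$ in terms of $H$.

**Lemma 3.1.** *If $u=p(H)x_k$ with $p\in\mathcal P_m$, then*
$$-u^THu\le(\rho_k-\rho_{k+1})\,\|Pu\|_B^2. \tag{6}$$

*Proof.* Let $C=A-\rho_kB$. Since $v_i^TCv_j=0$ for $i\ne j$, we have $(I-P)^TCP=0$, that is, $H=CP$. Thus $PH=(PC)P$, and $Pu=p(PC)x_k$ belongs to the search space. Hence $(Pu)^T(A-\rho_{k+1}B)Pu\ge0$, which is (6). □

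The second lemma describes both quadratic forms in (6) by two numbers attached to $u$.

**Lemma 3.2.** *Assume $\rho_k<\lambda_{\ell+2}$. Then $Pw_{\ell+1}\ne0$ and*
$$s_{\ell+2}\ge(\lambda_{\ell+2}-\rho_k)/\|B^{-1}\|>0. \tag{7}$$
*Set*
$$w=\frac{w_{\ell+1}}{\|Pw_{\ell+1}\|_B},\qquad \tau=-w^THw,\qquad \kappa=\frac{\|B\|}{s_{\ell+2}}. \tag{8}$$
*Write any $u\in\mathbb R^n$ as $u=z+cw+\sum_{i\ge\ell+2}c_iw_i$ with $z\in\mathcal V$, and let*
$$\alpha(u)=|c|,\qquad \beta(u)=\Big(\sum_{i\ge\ell+2}s_ic_i^2\Big)^{1/2}. \tag{9}$$
*Then*
$$-u^THu=\tau\,\alpha(u)^2-\beta(u)^2, \tag{10}$$
$$\big|\,\|Pu\|_B-\alpha(u)\,\big|\le\sqrt\kappa\,\beta(u). \tag{11}$$

*Proof.* If $y\perp\mathcal V$, then $\|Py\|\ge\|y\|$, because $Py-y\in\mathcal V$. In particular $Pw_{\ell+1}\ne0$. Choose a unit vector $y\in\operatorname{span}\{w_{\ell+1},w_{\ell+2}\}$ with $v_{\ell+1}^TBPy=0$. Then $Py\in\operatorname{span}\{v_{\ell+2},\dots,v_n\}$, so
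$$s_{\ell+2}\ge y^THy\ge(\lambda_{\ell+2}-\rho_k)\|Py\|_B^2\ge(\lambda_{\ell+2}-\rho_k)/\|B^{-1}\| .$$

Identity (10) is the expansion of $u^THu$ in eigenvectors of $H$. For (11), put $g=\sum_{i\ge\ell+2}c_iw_i$, so that $Pu=cPw+Pg$. Here $\|cPw\|_B=\alpha(u)$, and $\|Pg\|_B^2\le\|B\|\|g\|^2\le\kappa\beta(u)^2$ by (2). The triangle inequality gives (11). □

We can now prove Theorem 2.1, together with two explicit bounds.

**Theorem 3.3.** *Suppose that $\lambda_{\ell+1}\le\rho_{k_0}<\lambda_{\ell+2}$ at some step $k_0$ of Algorithm 2.1. Then all conclusions of Theorem 2.1 hold. Moreover, for every $k\ge k_0$, with $\kappa=\|B\|/s_{\ell+2}$,*
$$0\le\delta_k\le\frac{\kappa d_k^2}{1+\kappa d_k}\le\frac{\|B\|\,\|B^{-1}\|}{\lambda_{\ell+2}-\rho_{k_0}}\,d_k^2 \tag{12}$$
*and*
$$d_{k+1}\le\left(\frac{\epsilon_m+\gamma}{1+\epsilon_m\gamma}\right)^2d_k,\qquad\text{where }\ \gamma=\left(\frac{\kappa d_k}{1+\kappa d_k}\right)^{1/2}. \tag{13}$$
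*The factor in (13) is bounded by a constant less than one that does not depend on $k$.*

*Proof.* Fix $k\ge k_0$ and write $d=d_k$, $\epsilon=\epsilon_m$. Lemma 3.2 applies by (3). If $u^THu\le0$ and $\alpha(u)=0$, then $\beta(u)=0$ by (10), and so $Pu=0$ by (11). Since $v_{\ell+1}^THv_{\ell+1}=-d\le 0$ and $x_k^THx_k=0$, it follows that $\alpha(v_{\ell+1})$ and $\alpha(x_k)$ are positive.

*The remainder.* By (8),
$$\delta_k=d-\tau=\rho(Pw)-\lambda_{\ell+1}\ge0 .$$
Take $u=v_{\ell+1}$, with $\alpha=\alpha(u)$ and $\beta=\beta(u)$. Then (10) and (11) give $\tau\alpha^2=d+\beta^2$ and $\alpha\le1+\sqrt\kappa\,\beta$. By the Cauchy–Schwarz inequality,
$$d\alpha^2\le\big(\sqrt d+\sqrt{\kappa d}\,\beta\big)^2\le(1+\kappa d)(d+\beta^2)=(1+\kappa d)\,\tau\alpha^2 .$$
Therefore
$$\frac{d}{1+\kappa d}\le\tau\le d. \tag{14}$$
With (7), this proves (12), and hence (5).

*The one-step bound.* Let $x=x_k/\alpha(x_k)$. Then $\alpha(x)=1$, and $\beta(x)^2=\tau$ by (10). Take $u=q(H)x$, where $q$ is a minimizing polynomial in the definition of $\epsilon$. By (9), $\alpha(u)=1$ and $\beta(u)\le\epsilon\sqrt\tau$. Now (10) and (11) give
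$$-u^THu\ge\tau(1-\epsilon^2),\qquad \|Pu\|_B\le1+\epsilon\sqrt{\kappa\tau}.$$
Since $\rho_k-\rho_{k+1}=d-d_{k+1}\ge0$, Lemma 3.1 yields
$$d-d_{k+1}\ge\frac{\tau(1-\epsilon^2)}{(1+\epsilon\sqrt{\kappa\tau})^2}. \tag{15}$$
The choice $p=1$ shows that $\epsilon\le1$, and $(1+t)^{-2}\ge1-2t$ for $t\ge0$. So the right side of (15) is at least $\tau(1-\epsilon^2-2\epsilon\sqrt{\kappa\tau})$, and
$$d_{k+1}\le\tau\epsilon^2+2\tau^{3/2}\epsilon\sqrt\kappa+\delta_k .$$
As $\tau\le d$, this proves (4).

*Convergence.* The right side of (15) is nondecreasing in $\tau$. By (14), we may replace $\tau$ there by $d/(1+\kappa d)=(1-\gamma^2)d=\gamma^2/\kappa$. This gives
$$d-d_{k+1}\ge\frac{(1-\epsilon^2)(1-\gamma^2)}{(1+\epsilon\gamma)^2}\,d, \tag{16}$$
which rearranges to (13).

For $k\ge k_0$, the numbers $d_k$ and $s_n$ are bounded by (3), and $s_{\ell+2}$ is bounded away from zero by (7). Thus $\kappa d_k$ is bounded, and $\gamma$ stays bounded away from one. So does $\epsilon$: we have $s_{\ell+1}\le0$ because $\tau\ge0$, and the polynomial $p(t)=(s_n-t)/(s_n-s_{\ell+1})$ then shows that $\epsilon\le1-s_{\ell+2}/s_n$. The coefficient of $d$ on the right of (16) therefore has a positive lower bound independent of $k$. This proves the last assertion and shows that $d_k\to0$. □

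**Remark 1.** Under the hypothesis of Theorem 3.3, inequality (13) implies
$$\sqrt{d_{k+1}}\le\epsilon_m\sqrt{d_k}+\sqrt\kappa\,d_k .$$
If $\epsilon_m=0$, which is the aim of the ideal preconditioning discussed in [3, 7], this becomes the explicit quadratic estimate $d_{k+1}\le\kappa d_k^2$.

**Remark 2.** The global result [7, Theorem 3.2] was not used above. It states that, for any admissible $x_0$, the $\rho_k$ decrease to some $\hat\lambda\in\{\lambda_{\ell+1},\dots,\lambda_n\}$ and $(A-\hat\lambda B)x_k\to0$. It too follows from Lemma 3.1, by the classical sufficient decrease argument (compare [2, Section 3.1]).

By (3), $\rho_k$ has a limit $\hat\lambda$, and there is $L>0$ with $\|H\|\le L$ for all $k$. Let $r=Hx_k=(A-\rho_kB)x_k$ and $u=x_k-r/L$. Since $r\perp x_k$, we have $-u^THu\ge\|r\|^2/L$ and $\|u\|^2\le2$. Then (2) and (6) give
$$\|r\|^2\le2L\|B\|(\rho_k-\rho_{k+1})\to0 .$$
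Hence $(A-\hat\lambda B)x_k\to0$. The $x_k$ are unit vectors in the range of $P$, so $A-\hat\lambda B$ is not injective on that range. This means $\hat\lambda\in\{\lambda_{\ell+1},\dots,\lambda_n\}$.

## 4. An Example

The following exact calculation shows that the bound $\kappa d_k^2/(1+\kappa d_k)$ in (12) cannot be reduced by any constant factor less than one. The same holds for (13) when $\epsilon_m=0$. We make no claim of sharpness for (13) when $\epsilon_m>0$.

**Example 1.** Let $\ell=0$, $d>0$, $t>0$ and $0<\theta<1$. Put $\tau=d-\theta^2d^2/(1+d)>0$ and
$$A=\begin{pmatrix}-\tau t^2&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad B=\begin{pmatrix}t^2&\theta t&0\\\theta t&1&0\\0&0&1\end{pmatrix}.$$
Take $x_0$ proportional to $(1,0,t\sqrt\tau)^T$. Then $\rho_0=0$, $H=A$, $s_2=s_3=1$ and $\epsilon_m=0$. The inertia of $A$ gives $\lambda_1<0<\lambda_2$. Since $\det(A+dB)=0$, we have $\lambda_1=-d$ and $d_0=d$.

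For every $m\ge1$, the first search space is spanned by the first and third coordinate vectors. The pencil is diagonal on this space, with eigenvalues $-\tau$ and $1$. Thus $\rho_1=-\tau$ and
$$d_1=\delta_0=\frac{\theta^2d^2}{1+d}.$$
Both (12) and (13) bound this number by $\kappa d^2/(1+\kappa d)$, where $1\le\kappa=\|B\|\le1+t^2$. The ratio of the true value to the bound tends to one as $t\to0$ and $\theta\to1$.

## 5. Concluding Remarks

The local convergence theorem of Liang and Ye follows, under its original hypotheses, from the two sides of inequality (11). The lower bound on $\|Pu\|_B$ controls the remainder, and the upper bound controls the progress made in one step. Since both estimates hold for all $\rho_k\in[\lambda_{\ell+1},\lambda_{\ell+2})$, they also give convergence from any iterate in that interval. As in [7], the analysis assumes exact arithmetic and exact deflated eigenvectors.

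## REFERENCES

[1] M. Baker and S. Pollock, Applying acceleration to Krylov subspace eigenvalue solvers, preprint, arXiv:2603.20590, 2026.

[2] Y. Cai, Z. Bai, J. E. Pask and N. Sukumar, Convergence analysis of a locally accelerated preconditioned steepest descent method for Hermitian-definite generalized eigenvalue problems, *J. Comput. Math.*, **36** (2018), 739–760. Numbering as in arXiv:1605.09109.

[3] G. H. Golub and Q. Ye, An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems, *SIAM J. Sci. Comput.*, **24** (2002), 312–334.

[4] A. V. Knyazev, Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem, *Soviet J. Numer. Anal. Math. Modelling*, **2** (1987), 371–396.

[5] A. V. Knyazev, Preconditioned eigensolvers—an oxymoron?, *Electron. Trans. Numer. Anal.*, **7** (1998), 104–123.

[6] Q. Liang and Q. Ye, Computing singular values of large matrices with an inverse-free preconditioned Krylov subspace method, *Electron. Trans. Numer. Anal.*, **42** (2014), 197–221.

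[7] Q. Liang and Q. Ye, Deflation by restriction for the inverse-free preconditioned Krylov subspace method, *Numer. Algebra Control Optim.*, **6** (2016), 55–71.

[8] R. B. Morgan and D. S. Scott, Preconditioning the Lanczos algorithm for sparse symmetric eigenvalue problems, *SIAM J. Sci. Comput.*, **14** (1993), 585–593.

[9] E. E. Ovtchinnikov, Sharp convergence estimates for the preconditioned steepest descent method for Hermitian eigenvalue problems, *SIAM J. Numer. Anal.*, **43** (2006), 2668–2689.

[10] B. A. Samokish, The steepest descent method for an eigenvalue problem with semi-bounded operators (in Russian), *Izv. Vyssh. Uchebn. Zaved. Mat.*, no. 5 (1958), 105–114.

[11] D. S. Scott, Solving sparse symmetric generalized eigenvalue problems without factorization, *SIAM J. Numer. Anal.*, **18** (1981), 102–110.
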